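# Extracting Signals with Temporal Structure Beyond the Stability Limit of the Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the batch algorithm of Wan, Yang and Yan for extracting the source with the largest linear autocorrelation from whitened mixtures. The algorithm is governed by effective learning rates $\mu_1>\mu_2\ge\dots\ge\mu_n$, one for each source. Its original convergence theorem requires $\mu_1\le0.98$, and its equilibrium is unstable for $\mu_1>1$. We prove that extraction survives this instability. Suppose that $\mu_n\ge0$ and $\mu_1\le3/2$, or that $0<\mu_1\le\sqrt2$ and $\mu_1-\mu_n<2$. Then almost every trajectory either tends to infinity or extracts the desired source, with exponentially decaying interference and a bounded, possibly chaotic, gain. Under the same conditions we find the largest centered ball in which every weight with a nonzero desired component succeeds. The constant $3/2$ cannot be replaced by $1.55$.**

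## I. Introduction

Blind source extraction recovers one signal from a mixture by exploiting a known property of that signal, such as its autocorrelation at a given delay [2], [3]. Wan, Yang and Yan [1] proposed a gradient rule for this task that needs no normalization, and studied it by the invariant set method of [4]. Their main result, [1, Theorem 3], gives convergence from a certain ball when all autocorrelations are nonnegative. Its hypotheses force the largest effective learning rate $\mu_1$, defined in Section II, to be at most $0.98$.

The rule is equivalent to gradient descent for the rank-one approximation of a symmetric matrix. For small steps, that problem has been analyzed both locally [5] and from large initializations [6]. For $\mu_1>1$ the minimizer is unstable, and the best understood cases reduce to a scalar cubic map. Chen and Bruna [7] proved convergence of this map to a two-cycle for $1<\mu_1<1.121$, and reported similar observations for matrices. Its periodic and chaotic phases, and their role in other learning models, are described in [8], [9]. Liang and Montúfar [10] found the convergence region of scalar two-factor factorization.

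The closest result beyond the stability limit is due to Moon [11]. For the two-factor problem with a target of rank one, it shows that almost every trajectory from an explicit region approaches the signal line, up to twice the stability limit. A rank-one target has no competing positive eigenvalues, whereas source extraction normally has many. We know of no earlier global result for a general spectrum in the chaotic range.

In this paper we prove such a result for any number of sources, assuming that the largest autocorrelation is attained by only one of them. It covers $\mu_1\le3/2$ when all effective rates are nonnegative. It covers $0<\mu_1\le\sqrt2$ for rates of either sign whose spread is less than $2$. In both cases almost every non-divergent trajectory extracts the desired source. We also show that a single competing source can create a spurious attractor at some $\mu_1<1.55$. Thus the constant $3/2$ is within $3.4\%$ of the best possible.

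Section II introduces the algorithm. Section III constructs an invariant set and proves the main result, Theorem 3. Section IV gives the examples, and Section V concludes.

## II. The Algorithm

Let $s(t)\in R^n$, $n\ge2$, be zero-mean sources with $E\{s(t)s(t)^T\}=I$ and

$$E\{s(t)s(t-\tau)^T\}=\mathrm{diag}(c_1,\dots,c_n),\qquad c_1>c_2\ge\dots\ge c_n .$$

The desired source is $s_1$, and the $c_j$ may be negative. The whitened observations are $x(t)=Os(t)$ with $O$ orthogonal. With $y(t)=w(k)^Tx(t)$ and constants $\eta,a,b>0$, the algorithm analyzed in [1] is

$$w(k+1)=w(k)+\eta a(1-\|w(k)\|^2)w(k)+\eta bE\{y(t-\tau)x(t)+y(t)x(t-\tau)\}. \tag{1}$$

Define the *effective learning rates* $\mu_j=\eta a+2\eta bc_j$. Put $\beta_j=1+\mu_j$, $D=\mathrm{diag}(\beta_j)$ and $\xi=\sqrt{\eta a}\,O^Tw$. Then (1) becomes

$$\xi(k+1)=T(\xi(k)),\qquad T(\xi)=(D-\|\xi\|^2I)\xi . \tag{2}$$

Gradient descent with step $\eta$ on $\frac14\|xx^T-M\|_F^2$, for symmetric $M$, also takes the form (2) after a rotation and a scaling, with $\mu_j=\eta\lambda_j(M)$.

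We work under either of the following conditions.

- **(C1)** $0<\mu_1\le3/2$ and $\mu_n\ge0$.
- **(C2)** $0<\mu_1\le\sqrt2$ and $\mu_1-\mu_n<2$.

Write $\mu=\mu_1$, $\beta=\beta_1$, $\Delta_j=\beta-\beta_j$ and $\gamma=\Delta_n$. Along a trajectory let

$$h_k=\|\xi(k)\|^2,\qquad u_k=\beta-h_k,\qquad r_j(k)=|\xi_j(k)/\xi_1(k)| .$$

The ratio $r_j$ is the relative amplitude of source $j$ in the output. From (2),

$$\xi_j(k+1)=(u_k-\Delta_j)\xi_j(k),\qquad r_j(k+1)=|1-\Delta_j/u_k|\,r_j(k), \tag{3}$$

where the second formula requires $\xi_1(k+1)\neq0$. The first formula gives

$$h_{k+l}\le h_k\max_{0\le\Delta\le\gamma}\ \prod_{i=k}^{k+l-1}(u_i-\Delta)^2 . \tag{4}$$

*Definition 1:* A trajectory *extracts* $s_1$ if $r_j(k)\to0$ exponentially for every $j\ge2$, and $\xi_1(k)$ eventually stays in a compact interval not containing $0$.

The gain $\xi_1(k)$ need not converge. The scale of a source is not identifiable, so the weight at any sufficiently late iteration serves as an extractor.

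## III. Algorithm Analysis

Divergence cannot be excluded altogether. If $\xi_n(0)^2>\max\{1+\beta_n,0\}$, induction gives $h_k-\beta_n\ge\xi_n(0)^2-\beta_n>1$, and $|\xi_n(k)|$ grows geometrically. We therefore begin with a set from which trajectories cannot escape.

### A. Invariant sets

Put $\ell=0.68\beta$ under (C1) and $\ell=\beta-(2+\gamma)/4$ under (C2). If both conditions hold, fix either one. In each case

$$\gamma<2,\qquad \gamma/2<\beta-\ell<1 .$$

Call a time $k$ *low* if $h_k\le\ell$, and *high* otherwise. Define

$$f(h)=h(\beta-h)^2,\qquad \psi(u)=\beta-f(\beta-u)=u^3-\beta(u^2-1).$$

At a low time, $|u_k-\Delta|\le u_k$ for $0\le\Delta\le\gamma$. Hence no $r_j$ increases, and

$$h_{k+1}\le f(h_k)\le\frac{4\beta^3}{27},\qquad u_{k+1}\ge\psi(u_k)\ge\beta-\frac{4\beta^3}{27}\ge\frac5{27}. \tag{5}$$

At a high time the ratios may increase. Suppose that time $0$ is low and time $1$ is high. Then $u_0>1>u_1>0$, because $h_0<h_1\le h_0u_0^2$. The two-step factor $F_2(\Delta)=(1-\Delta/u_0)(1-\Delta/u_1)$ satisfies

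$$-\frac{(u_0-u_1)^2}{4u_0u_1}\le F_2(\Delta)=1-\frac{\Delta(u_0+u_1-\Delta)}{u_0u_1}. \tag{6}$$

*Normalization under (C1).* Multiply all $h_k,u_k,\Delta_j$ by $\lambda=5/(2\beta)\ge1$. The recursion for $r_j$ is unchanged, and

$$h_k+u_k=5/2,\qquad \Delta_j\le3/2,\qquad k\text{ is low}\iff h_k\le1.7 .$$

Inequality (4) remains true with $\gamma=3/2$, since its left side is multiplied by $\lambda$ and its right side by at least $\lambda^{2l+1}$. Consequently (5) and (6) hold with $\beta=5/2$. We use these normalized variables, with the same letters, in the first case of Theorem 1 and in Lemma 1.

*Theorem 1:* Assume (C1) or (C2). If time $k$ is low and time $k+1$ is high, then time $k+2$ is low. Hence, with $S_0=\{\|\xi\|^2\le\ell\}$, the compact set $S=S_0\cup T(S_0)$ is invariant, and $\beta-\|\xi\|^2\ge5/27$ on $S$.

*Proof:* The last assertion follows from (5) and the choice of $\ell$. For the first, take $k=0$.

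*Case (C1).* In normalized variables $u_0>1$ and $u_1<0.8$. By (5),

$$u_0+u_1\ge u_0+\psi(u_0)=\left(u_0-\tfrac32\right)^2\left(u_0+\tfrac12\right)+\tfrac14u_0+\tfrac{11}8\ge\tfrac{13}8 .$$

Since $u_0u_1\le2$, (6) gives

$$F_2(\Delta)\le1-\Delta/16\qquad(0\le\Delta\le3/2). \tag{7}$$

We have $h_1\le h_0u_0^2<2.315$ and $u_0-u_1=h_1-h_0$. Also,

$$\frac{h_0(2.315-h_0)^4}{16}\le\frac{16}{3125}\,2.315^5<0.35 .$$

Therefore (4), (6) and (7) give

$$h_2\le\max\{2.315\,u_1^2,\ 0.35\}<1.7 . \tag{8}$$

*Case (C2).* Write $h_0=\mu-d$ and $h_1=\mu+\delta$, so that $0<d\le\sqrt2$ and $\delta>0$. By (5), $h_1<2.1$. Also $\delta\le4\beta^3/27-\beta+1<0.7$, because this convex function of $\beta$ is below $0.7$ at $1$ and at $1+\sqrt2$. In particular $d\delta<1$.

Let $\sigma_j=1-\Delta_j\in[-1,1]$. Then

$$h_1=\sum_j(\sigma_j+d)^2\xi_j(0)^2,\qquad h_2=\sum_j(\sigma_j+d)^2(\sigma_j-\delta)^2\xi_j(0)^2 .$$

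Expansion verifies the identity

$$(\sigma+d)^2(\sigma-\delta)^2=\frac\delta d(1-d^2)^2+\frac{(d-\delta)(1-d\delta)}d(\sigma+d)^2-(1-\sigma^2)q(\sigma),$$

where

$$q(\sigma)=(\sigma+d-\delta)^2+\delta(1/d-\delta)-d\delta\ge-d\delta .$$

Sum the identity over $\sigma=\sigma_j$ with weights $\xi_j(0)^2$, and use $h_1=h_0+d+\delta$. This yields

$$\begin{aligned}h_2&\le\frac\delta d(1-d^2)^2h_0+\frac{(d-\delta)(1-d\delta)}d\,h_1+d\delta h_0\\&=\mu-\delta\left[d^2+\delta\left(d+\frac1d-h_1\right)+dh_0(2-d^2)\right].\end{aligned}$$

The last term in the bracket is nonnegative. If $d\le0.7$, then $d+1/d>2.1>h_1$. If $d>0.7$, the first two terms add up to more than $0.49-0.07$. So the bracket is positive, and $h_2<\mu<\ell$. ∎

### B. Analysis in the invariant set

Two-step updates were used in [7] to study two-cycles. Our trajectories need not be periodic, so we cut each one into blocks whose lengths depend on the trajectory, and show that the interference contracts on every block.

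*Lemma 1:* Assume (C1), $\xi(0)\in S_0$ and $\xi_1(0)\ne0$. Then

$$r_j(k)\le51\,e^{-\Delta_jk/1500}\,r_j(0)\qquad\text{for all }j,k .$$

*Proof:* Normalization does not decrease $\Delta_j$, so we may use normalized variables. Let $0\le\Delta\le3/2$. We first record three facts about $\psi(u)=u^3-2.5u^2+2.5$ for $u>0$.

- We have $\psi(u)\ge5/27$.
- We have $\psi(u)\ge0.11u$. For $u\le1.68$ this follows from the first fact. For $u\ge1.68$ it follows from
$$\psi(u)-0.11u=(u-1.69)^2(u+0.88)+0.0083u-0.013368 .$$
- Both $\psi(u)$ and $\psi(u)/u$ increase for $u\ge1.8$.

Each block starts at a low time, which we label $0$, and ends at a later low time. Its *factor* is the product of $1-\Delta/u_i$ over its steps.

*Type 1: time $1$ is low.* The block has one step. Since $0.8\le u_0\le2.5$, its factor has modulus at most $\max\{1-0.4\Delta,\ 7/8\}$.

*Type 2: time $1$ is high and $u_1\ge u_0/5$.* The block has two steps. By (6) and (7), its factor lies in $[-0.8,\ 1-\Delta/16]$.

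*Type 3: time $1$ is high and $u_1<u_0/5$.* Since $\psi(1.95)>0.39$, we have $u_0<1.95$ and $u_1<0.39$. By (8), $h_2<0.36$, so $u_2>2.14$ and $h_3\le f(0.36)<1.7$. The block has three steps, and its factor is

$$F_3(\Delta)=F_2(\Delta)(1-\Delta/u_2)\le1-\Delta/16 .$$

This factor is negative only when $u_1<\Delta<u_0$. Put

$$\rho=\frac{u_1}2\left(\frac1{u_0}+\frac1{u_2}\right)<1,\qquad v=\frac{\Delta}{u_1}.$$

When $F_3<0$, two applications of the arithmetic–geometric mean inequality give

$$-F_3(\Delta)\le(v-1)(1-\rho v)^2\le g(\rho):=\frac{4(1-\rho)^3}{27\rho}. \tag{9}$$

The function $g$ decreases on $(0,1)$, and $\rho\ge\frac12\psi(u_0)(1/u_0+0.4)$. The three facts about $\psi$ therefore give these bounds.

| Range of $h_0$ | Bound on $\rho$ | Bound on $g(\rho)$ |
|---|---|---|
| all | $\rho\ge0.092$ | $g<1.21$ |
| $h_0\le0.7$ | $\rho\ge0.11$ | $g<0.95$ |
| $h_0\le0.665$ | $\rho\ge0.123$ | $g<0.82$ |

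Call a block of type 3 *exceptional* if $\rho<0.11$. Every other block has a factor of modulus at most $\max\{1-\Delta/16,\ 0.95\}$. By the table, an exceptional block has $u_0<1.8$.

*An exceptional block ends with $h_3\le0.665$.* If $h_2\le0.117$, then $h_3\le f(0.117)<0.665$. Otherwise $u_2<2.383$, and

$$\rho\ge\frac12\left(0.11+\frac{5}{27\cdot2.383}\right)>0.0938 .$$

Thus $\max\{\rho,\rho g(\rho)\}<0.1103$. Since $u_0u_1u_2=2\rho u_0^2u_2^2/(u_0+u_2)$, (4) and (9) imply

$$h_3\le0.1103^2\,(2.5-u_0)\left(\frac{2u_0^2u_2^2}{u_0+u_2}\right)^2 .$$

The right side increases with $u_2$. It also increases with $u_0\in[1,1.8]$, where its logarithmic derivative is at least $-1/0.7+4/1.8-2/3.14>0$. Taking $u_0=1.8$ and $u_2=2.383$ gives $h_3<0.1103^2\cdot0.7\cdot8.8^2<0.665$.

*The next block compensates.* By the table, the block after an exceptional block is not exceptional, and its factor is at least $-0.82$. Its first step has $u\ge1.835>\Delta$, so its factor is at most $1-0.4\Delta$. Merge the two blocks.

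If $\Delta\ge0.45$, the merged factor has modulus at most $1.21\cdot0.82<0.993$.

If $\Delta<0.45$, the second block has a factor of modulus at most $1$. When the exceptional factor is negative, we have $\Delta>5/27$ and

$$-F_3(\Delta)\le(5.4\Delta-1)(1-\Delta/1.8)(1-0.4\Delta)<0.88 .$$

Here the product is largest at $\Delta=0.45$, since its logarithmic derivative on $(5/27,0.45]$ exceeds $3.7-0.8-0.5$.

After merging, every block has at most six steps and a factor of modulus at most

$$\max\{1-\Delta/16,\ 0.993\}\le1-\Delta/250 .$$

At least $(k-5)/6$ blocks are complete at time $k$. An unfinished block contains at most two high steps, and each multiplies $r_j$ by at most $1.5\cdot5.4-1=7.1$. The lemma follows from $7.1^2e^{0.005}<51$. ∎

From now on the variables are those of Section II.

*Lemma 2:* Assume (C1) or (C2), $\xi(0)\in S_0$ and $\xi_1(0)\neq0$. If $h_k\le K\xi_1(k)^2$ for some $K$ and all $k$, then $\xi_1(k)$ stays in a compact interval not containing $0$.

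*Proof:* By Theorem 1, $\xi_1(k)$ is bounded and keeps its sign. If $\xi_1(k)^2\le\mu/K$, then $u_k\ge1$ and $|\xi_1|$ does not decrease. Otherwise $\xi_1(k+1)^2\ge(5/27)^2\mu/K$. ∎

*Theorem 2:* Assume (C1) or (C2). Every trajectory with $\xi(0)\in S_0$ and $\xi_1(0)\ne0$ extracts $s_1$.

*Proof:* Under (C1), combine Lemmas 1 and 2. Under (C2), let $J=\{j:\Delta_j\le1.8\}$.

*Step 1: the sources in $J$.* By Theorem 1, the trajectory splits into single steps between low times and pairs of steps passing through one high time. For $j\ge2$, a single step multiplies $r_j$ by at most

$$\max\left\{1-\frac{\Delta_j}\beta,\ \frac{4\gamma}{2+\gamma}-1\right\}<1 .$$

For a pair starting at time $0$, we have $1<u_0\le\beta<2.42$. Hence $u_1\ge u_0^3-2.42(u_0^2-1)$, which can be written in the two forms

$$\begin{aligned}u_1&\ge(u_0-1.65)^2(u_0+0.88)+0.1815u_0+0.0242>0.18u_0,\\u_0+u_1&\ge(u_0-1.37)^2(u_0+0.32)+1.819392-0.0001u_0>1.81 .\end{aligned}$$

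By (6), $-0.94\le F_2(\Delta_j)\le1-\Delta_j/250$ for $j\in J$. So for $j\in J\setminus\{1\}$, the ratio $r_j(k)$ decays exponentially and never exceeds $r_j(0)$. With $K_0=h_0/\xi_1(0)^2$, it follows that

$$\sum_{j\in J}\xi_j(k)^2\le K_0\xi_1(k)^2\qquad\text{for all }k .$$

*Step 2: the gain.* If $j\notin J$, then $\beta_j<0.62$. At a low time this gives $|\beta_j-h_k|\le\kappa:=\max\{0.62,\gamma/2\}<1$. If $k$ is low and $k+1$ is high, then

$$\ell<h_{k+1}\le\kappa^2\ell+\beta^2K_0\xi_1(k)^2 .$$

Since $u_ku_{k+1}\ge5/27$ and $h_{k+2}\le\ell$, we obtain

$$\frac{h_{k+2}}{\xi_1(k+2)^2}\le K:=\frac{30\beta^2K_0}{1-\kappa^2}.$$

The quotient $h_k/\xi_1(k)^2$ starts at $K_0\le K$ and does not increase in a step from a low time. So it never exceeds $K$, and Lemma 2 applies.

*Step 3: the remaining sources.* We use a product of powers of coordinates as a Lyapunov function, a familiar device for Lotka–Volterra systems [12]. For $j\notin J$, write $\Delta_j=2-\epsilon$ with $0<\epsilon<0.2$, and put $\theta=1/(1+5\epsilon)$. Each step multiplies $|\xi_j||\xi_1|^\theta$ by $|u_k-\Delta_j|u_k^\theta$. We claim that

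$$\max_{0\le u\le\beta}|u-\Delta_j|\,u^\theta<1 . \tag{10}$$

For $u\le\Delta_j$, concavity gives $u^\theta\le1-\theta+\theta u=\theta(u+5\epsilon)$. Hence

$$(\Delta_j-u)u^\theta\le\frac{\theta(\Delta_j+5\epsilon)^2}4=\frac{(1+2\epsilon)^2}{1+5\epsilon}<1 .$$

For $u>\Delta_j$, put $B=1+\sqrt2$, so that $\beta\le B$ and $B-2=1/B$. Then $(u-\Delta_j)u^\theta\le(1+B\epsilon)B^{\theta-1}$. The logarithm of this bound has the sign of

$$(1+5\epsilon)\log(1+B\epsilon)-5\epsilon\log B .$$

This function of $\epsilon$ has second derivative $B(10-B+5B\epsilon)/(1+B\epsilon)^2>0$. It vanishes at $0$, and it is negative at $0.2$ because $(1+B/5)^2<B$. So it is negative on $(0,0.2]$, which proves (10).

Thus $|\xi_j||\xi_1|^\theta$ decays exponentially. By Step 2, so does $r_j$. ∎

Up to the stability limit, extraction implies convergence of the weight itself.

*Lemma 3:* If $0<\mu\le1$, every trajectory that extracts $s_1$ converges to $(\pm\sqrt\mu,0,\dots,0)^T$.

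*Proof:* Since $h_k\ge\xi_1(k)^2$ and $u_k=\xi_1(k+1)/\xi_1(k)$, the limit points of $(h_k)$ form a compact set $\Omega\subset(0,\beta)$. Since $h_{k+1}-f(h_k)\to0$, we have $f(\Omega)=\Omega$. Now

$$\psi(u)-u=(\beta-u)(1-u^2),\qquad u\psi(u)-1=(u^2-1)(u^2-\beta u+1).$$

As $\beta\le2$, the number $\psi(u)$ lies strictly between $u$ and $1/u$ for $u\in(0,\beta)\setminus\{1\}$. So $f$ strictly decreases $|\log(\beta-h)|$ unless $h=\mu$. A maximizer of this quantity on $\Omega$ has a preimage in $\Omega$, which forces $\Omega=\{\mu\}$. ∎

### C. Global analysis

*Theorem 3:* Assume (C1) or (C2), and let $R=\min\{1+\mu_1,\ 2+\mu_n\}$.

1) Every trajectory with $\|\xi(0)\|^2<R$ and $\xi_1(0)\ne0$ extracts $s_1$. This fails if $R$ is replaced by any larger number.

2) For Lebesgue almost every $\xi(0)\in R^n$, either the trajectory extracts $s_1$ or $\|\xi(k)\|\to\infty$.

3) If also $\mu_1\le1$, every extracting trajectory converges to $(\pm\sqrt{\mu_1},0,\dots,0)^T$.

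*Proof:* Suppose that $\ell<h_k<1+\beta_n$. Then

$$\max_j|\beta_j-h_k|\le\max\{\beta-\ell,\ h_k-\beta_n\}<1 .$$

So the norm decreases geometrically until the trajectory enters $S_0$. Hence every trajectory that meets the ball $\|\xi\|^2<1+\beta_n$ reaches $S_0$.

1) If $h_0<R$, then $u_k>0$ until $S_0$ is reached. Thus $\xi_1$ remains nonzero, and Theorem 2 applies.

A larger ball contains points with $\xi_1\neq0$ of one of two kinds. Points with $\|\xi\|^2=\beta$ lose their first coordinate in one step. Points with $\xi_n^2>1+\beta_n$ diverge, as shown at the start of this section.

2) The polynomial $\det T'(\xi)$ is not identically zero, since $T'(\xi)=D-\|\xi\|^2I-2\xi\xi^T$ is negative definite for large $\xi$. So $T$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. We may therefore assume that $\xi_1(k)\xi_n(k)\ne0$ for all $k$.

If some $h_k<1+\beta_n$, Theorem 2 gives extraction. Otherwise $h_k-\beta_n\ge1$ for all $k$, and $|\xi_n(k)|$ is nondecreasing. If it is unbounded, the trajectory tends to infinity.

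If it is bounded, then $h_k\to1+\beta_n$. Coordinates with $\beta_j>\beta_n$ tend to zero, because $|\beta_j-\beta_n-1|<1$. The others keep fixed ratios to $\xi_n$. With $U=-T$, the sequence $U^k(\xi(0))=(-1)^k\xi(k)$ therefore converges to a point of

$$\Sigma=\{p:\ Dp=\beta_np,\ \|p\|^2=1+\beta_n\}.$$

We show that such initial points form a null set, by a direct version of the stable manifold argument of [13].

For $p\in\Sigma$, the symmetric matrix $U'(p)=(1+\beta_n)I-D+2pp^T$ has eigenvalue $\Lambda=1+2\|p\|^2>1$ along $p$, and has norm at most $1$ on $p^\perp$. Choose $0<\varepsilon<(\Lambda-1)/4$ and a closed ball $W$ centered at $p$ on which $\|U'-U'(p)\|\le\varepsilon$.

Let $v$ be the difference of two points of $W$, and $v'$ the difference of their images. Split both into components parallel and orthogonal to $p$. If $\|v_\perp\|\le\|v_\parallel\|$, then

$$\|v'_\parallel\|\ge(\Lambda-2\varepsilon)\|v_\parallel\|\ge(1+2\varepsilon)\|v_\parallel\|\ge\|v'_\perp\| .$$

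So two distinct points on a line parallel to $p$ cannot both stay in $W$ forever. By Fubini's theorem, the closed set of points that stay in $W$ is null. The interiors of finitely many such balls cover $\Sigma$. Taking all iterated preimages of the corresponding null sets proves the claim.

3) This is Lemma 3. ∎

The hypotheses of [1, Theorem 3] imply $\mu_1\le\eta a+(1+\eta a)/2\le0.98$ and $\mu_n\ge\eta a$. The initial set there is $\|\xi\|^2<1+\eta a$, and $1+\eta a<R$. Parts 1) and 3) thus contain that theorem, once the necessary assumption $\xi_1(0)\ne0$ is added to it.

The constant $2$ in (C2) cannot be increased.

*Corollary 1:* If $0<\mu_1\le1$ and $\mu_1-\mu_n\ge2$, the initial points whose trajectories extract $s_1$ form a null set.

*Proof:* Along an extracting trajectory, Lemma 3 gives $|1-\gamma/u_k|\to\gamma-1\ge1$. By (3), $r_n$ can then decay exponentially only if $\xi_n(k)=0$ for some $k$. As in the preceding proof, this happens only on a null set. ∎

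## IV. Examples

The range of Theorem 3 includes chaotic gains. On the desired axis $h_{k+1}=f(h_k)$. For $\mu_1=3/2$, the third iterate satisfies $f^3(0.69)>0.72$ and $f^3(0.7)<0.7$. So $f$ has a point of period three and is chaotic in the sense of Li and Yorke [14].

The scalar dynamics preserve the sign of the gain on $0<h<\beta$ for all $\mu_1<3\sqrt3/2-1\approx1.598$ (see [9]). One might expect extraction to last equally long, but it fails earlier. The cause is a transverse instability of the desired axis, a mechanism studied in general in [15].

*Theorem 4:* Let $n=2$, $\eta a=0.32$ and $\eta b=1$. There are autocorrelations $1>c_1>c_2>0$ with $\mu_1<1.55$ and the following property. For a nonempty open set of initial points in the ball $\|\xi\|^2<1+\eta a$, the pair $(\xi_1(k)^2,\xi_2(k)^2)$ converges to a cycle of period four on which both entries are positive. These bounded trajectories do not extract $s_1$.

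*Proof:* *A cycle on the axis.* Let $h_0=\beta/3$, so that $f'(h_0)=0$, and let $h_{i+1}=f(h_i)$. Direct evaluation gives $h_4>0.87>h_0$ at $\beta=2.547$, and $h_4<0.81<h_0$ at $\beta=2.55$. Fix $\beta\in(2.547,2.55)$ with $h_4=h_0$. Then

$$h_0\in[0.849,0.85],\quad h_1\in[2.447,2.457],\quad u_1\in[0.093,0.1],$$
$$h_2\in[0.021,0.025],\quad h_3\in[0.13,0.16].$$

Write $\alpha=\beta_2$ and

$$P(\alpha)=(\alpha-h_0)(h_1-\alpha)(\alpha-h_2)(\alpha-h_3).$$

On $[1.32,1.5]$ all four factors are positive and the product of the first two increases, so $P'>0$. Also $P(1.32)<0.83$ and $P(1.5)>1.2$. Let $\alpha_*\in(1.32,1.5)$ solve $P(\alpha_*)=1$.

*The return map.* In the variables $h=\|\xi\|^2$ and $\zeta=\xi_2^2$, (2) reads

$$(h,\zeta)\mapsto\left(f(h)+\zeta[(\alpha-h)^2-(\beta-h)^2],\ \ \zeta(\alpha-h)^2\right).$$

Its fourth iterate has the form $(\Phi,\zeta Q)$, where $Q$ is the product of the four successive values of $(\alpha-h)^2$. We evaluate derivatives at $(h,\zeta,\alpha)=(h_0,0,\alpha_*)$. Since $f'(h_0)=0$,

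$$Q=1,\qquad\Phi_h=0,\qquad Q_h=-\frac2{\alpha_*-h_0}<0 .$$

Let a dot denote differentiation with respect to the initial $\zeta$, with the initial $h$ fixed. Then $\dot h_0=0$, $\dot\zeta_0=1$ and

$$\dot h_{i+1}=f'(h_i)\dot h_i+\dot\zeta_i[(\alpha_*-h_i)^2-u_i^2],\qquad\dot\zeta_{i+1}=(\alpha_*-h_i)^2\dot\zeta_i .$$

The intervals above give $f'(h_1)<-0.44$, $f'(h_2)>6.2$ and $f'(h_3)>4$. They also give $\dot\zeta_2\le(h_1-h_0)^4/16<0.42$, $\dot\zeta_3<1$ and $h_1-\alpha_*>u_1$. Successively,

$$\dot h_1<-2.4,\qquad\dot h_2>1,\qquad\dot h_3>6.2-0.42\cdot6.4>3,\qquad\dot h_4>12-6>0 .$$

Hence $\Phi_\zeta=\dot h_4>0$ and

$$Q_\zeta=\frac{2\dot h_1}{h_1-\alpha_*}-\frac{2\dot h_2}{\alpha_*-h_2}-\frac{2\dot h_3}{\alpha_*-h_3}<0 .$$

*The bifurcating cycle.* By the implicit function theorem, $\Phi=h$ has a local solution $h=\phi(\zeta,\alpha)$ with $\phi(0,\alpha)=h_0$. At $(0,\alpha_*)$, the function $Q(\phi(\zeta,\alpha),\zeta,\alpha)$ has $\zeta$-derivative $Q_h\Phi_\zeta+Q_\zeta<0$ and $\alpha$-derivative $2P'(\alpha_*)>0$. So for $\alpha$ slightly above $\alpha_*$, the return map has a fixed point with $0<\zeta<h$. This point tends to $(h_0,0)$ as $\alpha\downarrow\alpha_*$. Its Jacobian is

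$$L=\begin{pmatrix}\Phi_h&\Phi_\zeta\\ \zeta Q_h&1+\zeta Q_\zeta\end{pmatrix},\qquad\det(I-L)=-\zeta\left[(1-\Phi_h)Q_\zeta+\Phi_\zeta Q_h\right]>0 .$$

As $\alpha\downarrow\alpha_*$, the eigenvalues of $L$ tend to $0$ and $1$, so they are real. The sign of $\det(I-L)$ puts the larger one below $1$. The fixed point is therefore attracting, and its $h$-coordinate is less than $1.32=1+\eta a$.

Finally, take $c_1=(\beta-1.32)/2$ and $c_2=(\alpha-1.32)/2$. These values are realized at $\tau=1$ by independent first-order autoregressive sources. ∎

## V. Conclusion

The batch algorithm (1) extracts the uniquely most autocorrelated source well after its equilibrium has become unstable. For nonnegative effective rates, almost every non-divergent trajectory succeeds when $\mu_1\le3/2$, and the best constant valid for all such spectra lies in $[1.5,1.55)$. For rates of either sign, the same conclusion holds when $0<\mu_1\le\sqrt2$ and $\mu_1-\mu_n<2$. We have not determined the exact critical value of $\mu_1$ in either case.

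## References

[1] M. Wan, S. Yang and H. Yan, "A new algorithm for extracting specific signals with temporal structure."

[2] A. K. Barros and A. Cichocki, "Extraction of specific signals with temporal structure," *Neural Comput.*, vol. 13, no. 9, pp. 1995–2003, 2001.

[3] Z. Shi and C. Zhang, "Blind source extraction using generalized autocorrelations," *IEEE Trans. Neural Netw.*, vol. 18, no. 5, pp. 1516–1524, 2007.

[4] Z. Yi, M. Ye, J. C. Lv and K. K. Tan, "Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm," *IEEE Trans. Neural Netw.*, vol. 16, no. 6, pp. 1318–1328, 2005.

[5] Y. Chi, Y. M. Lu and Y. Chen, "Nonconvex optimization meets low-rank matrix factorization: An overview," arXiv:1809.09573.

[6] H. Chen, X. Chen, M. Elmasri and Q. Sun, "Gradient descent in matrix factorization: Understanding large initialization," arXiv:2305.19206.

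[7] L. Chen and J. Bruna, "Beyond the edge of stability via two-step gradient updates," arXiv:2206.04172.

[8] X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla, "From stability to chaos: Analyzing gradient descent dynamics in quadratic regression," arXiv:2310.01687.

[9] T. Hofmann, "The map behind the flow: Finite-step gradient descent as a dynamical system," arXiv:2607.04993.

[10] S. Liang and G. Montúfar, "Gradient descent with large step sizes: Chaos and fractal convergence region," arXiv:2509.25351.

[11] J. Moon, "State-dependent Lyapunov analysis of rank-1 matrix factorization," arXiv:2604.26993.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers," *Proc. COLT*, 2016.

[14] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, pp. 985–992, 1975.

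[15] P. Ashwin, J. Buescu and I. Stewart, "From attractor to chaotic saddle: A tale of transverse instability," *Nonlinearity*, vol. 9, pp. 703–737, 1996.
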